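# A PONTRYAGIN PRINCIPLE FOR UNIQUENESS IN IMPEDANCE TOMOGRAPHY: ONE DISC, BUT NOT TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simply connected planar body contains an inclusion of known conductivity, made of finitely many smooth Jordan domains with disjoint closures. We ask when the complete boundary potentials of finitely many currents determine the inclusion among all measurable sets. Uniqueness is shown to force a nontrivial solution of Pontryagin's conditions in a domain containing the inclusion. If there is none, another set, with infinitely many small components, reproduces the data exactly. Consequently one current never suffices, and no finite number suffices if the interface contains a nowhere analytic arc or if two of the components are discs. A single disc is determined by two explicit currents, even among all measurable conductivities between the two phase values.

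**Contents**

1. Introduction to Reconstruction from Finitely Many Currents
2. A Pontryagin Principle for Uniqueness
   - 2.1. Estimate of the Adjoint States
   - 2.2. Derivation of Silent Sources
   - 2.3. Derivation of a Two-Valued Competitor
3. Three Different Inclusions
   - 3.1. Non-Analytic Interfaces
   - 3.2. Two Discs
   - 3.3. One Disc

References

## 1. Introduction to Reconstruction from Finitely Many Currents

Locating one material inside another from electrical measurements can be treated as a design problem: one distributes the two materials so that the computed boundary potentials match the measured ones. Carlsson, Sandberg and Szepessy [7, Section 3.3] solve this problem through its Hamiltonian system. Their control is an arbitrary two-valued function, and their regularization acts pointwise, so nothing in the formulation restricts the geometry of the phases. They remark that a two-valued conductivity associated with a domain can be identified from finitely many experiments.

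A bounded measurable planar conductivity is determined by all currents [6]. The classical theorems for finitely many currents, however, restrict the competitors to polygons [10], [18], to discs [15], or to a finite dimensional family [1], [12]; see [11] for a recent account. Similarly, finitely many polarization tensors identify an algebraic domain within a class of algebraic domains [4]. For unrestricted two-phase geometries, two measurements give sharp bounds on the amount of each material [14]. In the negative direction, perturbations invisible to finitely many point electrodes are constructed in [8]. There the data are finitely many numbers and the conductivity is not confined to two values.

We study uniqueness in the class that the control problem of [7] admits, namely all measurable sets. The body is planar and simply connected, and the true inclusion consists of finitely many smooth Jordan domains with disjoint closures. The currents may be tailored to the inclusion, and each potential is known on the whole boundary. Our main result, Theorem 2.1, is that uniqueness is possible only if Pontryagin's conditions hold, in a domain containing the inclusion, with a switching function that does not vanish identically.

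This requirement is very restrictive. It rules out a single current, every interface with a nowhere analytic arc, and every inclusion with two discs among its components. The last case is a purely nonlinear effect. The linearized problem is a Markov moment problem [16], [17], in which six currents determine two discs. We also show that one disc is determined by two currents. Thus a finite union of discs with disjoint closures is determined by finitely many currents exactly when it is a single disc, and the least number of currents is then two. Analyticity plays the opposite role in [2], where it is a consequence of non-uniqueness among regular inclusions.

The competitor is obtained by exchanging the materials in small conformal discs that accumulate on an interior curve. Two earlier ideas enter. The first is to solve an underdetermined equation with support in a prescribed domain by means of a weighted estimate for its adjoint, as in Corvino's gluing method [9]. The second is the coated inclusion of Hashin and Shtrikman [13]. The result for one disc uses a variational principle of Hashin–Shtrikman type and a theorem of Alessandrini and Nesi [3].

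Our competitors have infinitely many components, so we make no claim of non-uniqueness among regular inclusions. We prove no general converse to Theorem 2.1, and we treat only two dimensions.

## 2. A Pontryagin Principle for Uniqueness

Let $\Omega\subset\mathbb C$ be a bounded simply connected Lipschitz domain. Fix $\kappa>0$, $\kappa\ne1$, and put $\sigma_E=1+(\kappa-1)1_E$ for measurable $E\subset\Omega$. A current $q\in H^{-1/2}(\partial\Omega)$ of mean zero produces the potential $\varphi\in H^1(\Omega)$ with

$$\operatorname{div}(\sigma_E\nabla\varphi)=0\ \text{ in }\Omega,\qquad \sigma_E\,\partial_n\varphi=q\ \text{ on }\partial\Omega .$$

Potentials are compared modulo constants.

An *inclusion* $D$ is a nonempty finite union of Jordan domains with $C^\infty$ boundaries, whose closures are disjoint and lie in $\Omega$. We write $\Gamma=\partial D$. The currents $q_1,\dots,q_N$ *determine* $D$ if every measurable $E$ with the same $N$ boundary potentials satisfies $|E\triangle D|=0$. We may assume that the currents are linearly independent, and we denote their potentials for $\sigma_D$ by $\varphi_i$.

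The Pontryagin conditions of [7] for this problem are

$$\operatorname{div}(\sigma_D\nabla\lambda_i)=0,\qquad v=-\sum_{i=1}^N\nabla\varphi_i\cdot\nabla\lambda_i,\qquad \sigma_D\in\operatorname*{argmin}_{\sigma\in\{1,\kappa\}}\sigma v. \tag{1}$$

At an exact fit, the adjoint states of the least squares problem are constant and (1) holds trivially. Let $\Omega'$ be a Jordan domain with $\bar D\subset\Omega'\subset\Omega$. We call $(\lambda_i)\in H^1_{loc}(\Omega')^N$ a *multiplier in* $\Omega'$ if (1) holds there and $v\not\equiv0$. No boundary condition is imposed. Since $\lambda$ may be replaced by $-\lambda$, a multiplier exists exactly when some such $v\not\equiv0$ is nonnegative in $D$ and nonpositive outside.

**Example 2.1** (Linearized problem). After linearization at $\sigma=1$, the data are the integrals $\int_E\nabla\varphi_i\cdot\nabla\lambda$, with $\varphi_i$ given and $\lambda$ arbitrary harmonic functions. The six potentials $\operatorname{Re}z^k,\operatorname{Im}z^k$, $1\le k\le3$, give the moments $\int_Ez^j\bar z^l$ for $j,l\le2$. Two disjoint discs form the set $D=\{P<0\}$, where

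$$P=(|z-z_1|^2-a_1^2)(|z-z_2|^2-a_2^2).$$

Equal data give $\int(1_E-1_D)P=0$. The integrand is nonnegative, so $E=D$ almost everywhere.

In the rest of this section we construct a competitor when there is no multiplier. We use the Beltrami formulation of [6]. Put

$$t=\frac{1-\kappa}{1+\kappa},\qquad \mu_E=t1_E,\qquad \mathcal B_\mu f=\bar\partial f-\mu\,\overline{\partial f},\qquad \mathcal B=\mathcal B_{\mu_D}.$$

In a simply connected domain, $\operatorname{div}(\sigma\nabla\varphi)=0$ holds if and only if $\varphi=\operatorname{Re}f$ with $\mathcal B_\mu f=0$, where $\mu=(1-\sigma)/(1+\sigma)$. Then $\partial f=(1+\sigma)\partial\varphi$.

Solutions of $\mathcal Bf=0$ are smooth up to $\Gamma$ from both sides. By the corresponding local estimates, a locally bounded family of their gradients is precompact for locally uniform convergence. A solution that is constant on an open set, or on a component of $\Gamma$, is constant everywhere, by uniqueness for the Cauchy problem across $\Gamma$.

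Let $\mathcal C\psi=\frac1{\pi z}*\psi$ and $\mathcal S=\partial\mathcal C$ be the Cauchy and Beurling transforms. The operator $\mathcal S$ is unitary on $L^2$, it is symmetric for the bilinear pairing, and its $L^p$ norm tends to $1$ as $p\to2$; see [5]. For compactly supported $\omega$ and $\mu$ with $|\mu|\le|t|$, define

$$\mathcal B_\mu^{-1}\omega=\mathcal C\psi,\qquad\text{where }\ \psi-\mu\,\overline{\mathcal S\psi}=\omega .\tag{2}$$

The Neumann series solves this equation in $L^p$ for $p$ near $2$. Fix such a $p\in(1,2)$ and put $\gamma=1/p-1/2$.

**Lemma 2.1.** *Let $\mathcal Bf=\mathcal Bg=0$ in a simply connected domain containing $\bar D$. If $\partial g=i\,\partial f$ outside $\bar D$, then $f$ and $g$ are constant. Consequently, if solutions $f_k$ are linearly independent over $\mathbb R$ modulo constants, then the functions $\partial f_k$ are linearly independent over $\mathbb C$ outside $\bar D$.*

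*Proof.* The exterior of $D$ is connected, and $f,g$ are holomorphic there, so we may assume $g=if$ on $\Gamma$. The functions $f-t\bar f$ and $g-t\bar g$ are holomorphic in $D$, and the second equals $i(f+t\bar f)$ on $\Gamma$. Since $t\ne0$, both $f|_\Gamma$ and $\bar f|_\Gamma$ extend holomorphically to $D$. Hence $f$ is constant on each component of $\Gamma$, which proves the first claim. For the second, split the coefficients of a complex relation into real and imaginary parts. ∎

### 2.1. Estimate of the Adjoint States

Write $\varphi_i=\operatorname{Re}f_i$ with $\mathcal Bf_i=0$, and put $f=(f_1,\dots,f_N)$ and $F=\partial f$. By Lemma 2.1, the Wronskian of $F_1,\dots,F_N$ has isolated zeros outside $\bar D$.

The conductivity equation and (1) are conformally invariant. After a Riemann map and a dilation we may therefore assume that $\Omega=\{|z|<R\}$ with $R>1$, that $\bar D\subset\{|z|<r_0\}$ with $r_0<1$, and that the Wronskian has no zero in $r_0\le|z|\le1$. We take $\Omega'$ to be the unit disc $U$ and put $\delta=1-|z|$. Until the end of Section 2, integrals are over $U$ unless indicated otherwise.

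Let $\mathcal G$ be the real vector space of all $G=(\partial g_1,\dots,\partial g_N)$ with $g_i\in H^1_{loc}(U)$ and $\mathcal Bg_i=0$. Put

$$\rho_G=\operatorname{Re}(\bar F\cdot G),\qquad\text{where } X\cdot Y=\textstyle\sum_iX_iY_i .$$

For $\lambda_i=\operatorname{Re}g_i$ we have $\rho_G=-\frac14(1+\sigma_D)^2v$. The function $\rho_G$ vanishes for $G$ in the finite dimensional space

$$\mathcal G_0=\{cF:\ c\text{ a real antisymmetric matrix}\}.$$

Let $\mathcal G_1$ be the orthogonal complement of $\mathcal G_0$ in $\mathcal G$ for the inner product $\operatorname{Re}\int_D\bar G\cdot G'$.

**Lemma 2.2.** *Let $M=2N+1$. For every $k\ge0$ there is $C_k$ such that*

$$\sup_U\delta^{k+M}|G|\le C_k\int\delta^k|\rho_G|\qquad\text{for all }G\in\mathcal G_1 .$$

*Proof.* On the annulus $r_0\le|z|\le1$, let $L=\partial^N+\sum_{l<N}a_l(z)\partial^l$ be the operator with holomorphic coefficients that annihilates $F_1,\dots,F_N$. The $G_i$ are holomorphic in the open annulus, so

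$$2\,\bar\partial^{\,l}L\rho_G=\sum_i\overline{F_i^{(l)}}\;LG_i,\qquad l\ge0. \tag{3}$$

In particular $\bar LL\rho_G=0$. This is an elliptic equation with principal part $(\Delta/4)^N$.

Fix $r_0<r_1<r_2<1$ and write $I=\int\delta^k|\rho_G|$. Interior estimates on discs of radius comparable to $\delta$ give $|\nabla^l\rho_G|\le C\delta^{-k-l-2}I$ for $|z|\ge r_1$ and $l\le 2N-1$. Use (3) for $l<N$ and invert the Wronskian matrix to obtain $|LG_i|\le C\delta^{-k-M}I$. Integrating this ordinary differential equation along rays from $|z|=r_1$ yields

$$\sup_U\delta^{k+M}|G|\le C\Big(I+\sup_{|z|<r_2}|G|\Big).$$

If the last term could not be omitted on $\mathcal G_1$, compactness would give a nonzero $G\in\mathcal G_1$ with $\rho_G=0$. By (3), $LG_i=0$, so $G=cF$ outside $\bar D$ for a constant complex matrix $c$. Lemma 2.1, applied to $G-(\operatorname{Re}c)F=i(\operatorname{Im}c)F$, shows that $c$ is real and that $G=cF$ in all of $U$. The products $\bar F_iF_j$ are linearly independent outside $\bar D$, so $\rho_G=0$ makes $c$ antisymmetric. Thus $G\in\mathcal G_0\cap\mathcal G_1=\{0\}$, a contradiction. ∎

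It will be essential that the loss $M$ does not depend on $k$. We now fix an integer $m$ with

$$m\gamma\ge2M+2. \tag{4}$$

### 2.2. Derivation of Silent Sources

Call a source $\omega\in L^1(U)^N$ *silent* if $\operatorname{Re}\int\omega\cdot G=0$ for every bounded $G\in\mathcal G$. The field of a silent source vanishes outside $U$ and inherits the decay of the source.

**Lemma 2.3.** *If $\omega\in L^p(U)^N$ is silent, then $\xi=\mathcal B^{-1}\omega$ vanishes outside $U$, and $\|\delta^{-m}\xi\|_{L^2(U)}\le C\|\delta^{-m}\omega\|_{L^p(U)}$.*

*Proof.* Consider one component, and let $\psi$ be as in (2). For a polynomial $P$, the function $g=P+\mathcal B^{-1}(\mu_D\overline{P'})$ solves $\mathcal Bg=0$ in the plane, and $\partial g=P'+\mathcal S\bar\partial g$. Hence

$$0=\operatorname{Re}\int\omega\,\partial g=\operatorname{Re}\int\big(\psi\,\partial g-\bar\partial g\;\mathcal S\psi\big)=\operatorname{Re}\int\psi P'.$$

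So $\psi$ annihilates every function holomorphic near $\bar U$. It follows that $\xi=\mathcal C\psi$ vanishes outside $U$, and that for $z\in U$

$$\xi(z)=\frac1\pi\int\frac{\psi(\zeta)}{z-\zeta}\Big(\frac{1-|z|^2}{1-\bar z\zeta}\Big)^m dA(\zeta).$$

The last factor has modulus at most $(2\delta(z)/\delta(\zeta))^m$, and convolution with $1/|z|$ maps $L^p(U)$ to $L^2(U)$. Finally, $\|\delta^{-m}\psi\|_p\le C\|\delta^{-m}\omega\|_p$, because $\|\psi\|_p\le C\|\omega\|_p$ and $\psi=\omega$ outside $D$. ∎

Put $s=1-2\cdot1_D$ and $\beta=ts(1-\mu_D^2)$. Section 2.3 shows that exchanging the materials in small discs of local area fraction $\theta$ acts, to first order, as the source $\beta\theta\bar F$. Such sources can cancel any error that decays fast enough at $\partial U$, up to a finite dimensional term.

**Lemma 2.4.** *Let $\|j\|_*=\int\delta^{-m-2M}|j|$. On the space of $\mathbb C^N$-valued $j$ with $\|j\|_*<\infty$ there are compact real-linear maps $j\mapsto\theta[j]\in L^2(U;\mathbb R)$ and $j\mapsto H[j]\in\mathcal G_0$ such that $|\theta[j]|\le C\|j\|_*\delta^m$ and*

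$$\beta\,\theta[j]\,\bar F+1_D\overline{H[j]}+j\quad\text{is silent.}$$

*Proof.* Define $H[j]$ by requiring $\operatorname{Re}\int(1_D\overline{H[j]}+j)\cdot G=0$ for $G\in\mathcal G_0$.

Put $k=m+M$. By Lemma 2.2, the $G\in\mathcal G_1$ with $\|G\|:=\|\delta^k\rho_G\|_2<\infty$ form a Hilbert space, in which $|G|\le C\|G\|\delta^{-m-2M}$. The functional $G\mapsto-\operatorname{Re}\int j\cdot G$ is therefore represented by some $G^j$ with $\|G^j\|\le C\|j\|_*$. Set $\theta[j]=\delta^{2k}\rho_{G^j}/\beta$.

The stated source then annihilates both $\mathcal G_0$ and the bounded elements of $\mathcal G_1$. The pointwise bound follows from $2k-m-2M=m$. Compactness follows from this bound and the locally uniform precompactness of the $G^j$. ∎

An area fraction must be nonnegative, so we also need a positive density to which these corrections can be added. This is the only place where the absence of a multiplier is used.

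**Lemma 2.5.** *If there is no multiplier in $U$, then there is $\theta_0$ with $\delta^m\le\theta_0\le C\delta^m$ such that $\beta\theta_0\bar F$ is silent.*

*Proof.* Let $\mathcal Y=\{\beta\rho_G:G\in\mathcal G_1\text{ bounded}\}$. We claim that

$$\int\delta^m|y|\le C\int\delta^my_+\qquad\text{for }y\in\mathcal Y. \tag{5}$$

Otherwise there are $y_n=\beta\rho_{G_n}\in\mathcal Y$ with $\int\delta^m|y_n|=1$ and $\int\delta^m(y_n)_+\to0$. Then $\int\delta^my_n\to-1$. By Lemma 2.2, a subsequence of $G_n$ converges locally uniformly to some $G\in\mathcal G_1$ with $\beta\rho_G\le0$. Since $\beta$ changes sign across $\Gamma$ and there is no multiplier, $\rho_G=0$. Hence $G=0$.

It remains to exclude concentration at $\partial U$. Choose $1<\ell<\min(R,r_1/r_0)$. For $r_1\le r<1$, Laurent expansion gives

$$\int_0^{2\pi}\overline{F(re^{i\phi})}\cdot G_n(re^{i\phi})\,d\phi=\int_0^{2\pi}\overline{F(\ell re^{i\phi})}\cdot G_n(\ell^{-1}re^{i\phi})\,d\phi .$$

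The right side tends to zero uniformly in $r$. Since $\delta$ is radial and $\beta=t$ on these circles, $\int\delta^my_n\to0$. This contradiction proves (5).

By (5) and the Hahn–Banach theorem, the functional $y\mapsto-\int\delta^my$ extends from $\mathcal Y$ to $L^1(\delta^m\,dA)$ with the upper bound $C\int\delta^my_+$. The extension has the form $\int\delta^mwy$ with $0\le w\le C$. Take $\theta_0=(1+w)\delta^m$. ∎

### 2.3. Derivation of a Two-Valued Competitor

Assume that there is no multiplier in $U$. For $n\ge0$ put

$$A_n=\{2^{-n-1}<\delta\le2^{-n}\},\qquad \eta_n=\eta\,2^{-n(m+2M+1)}.$$

Let $\mathcal J$ be the set of $j$ with $\|j\|_{L^p(A_n)}\le\eta_n$ for all $n$. On $\mathcal J$ we have $\|j\|_*\le C\eta$, and we fix $\eta>0$ so small that $|\theta[j]|\le\delta^m/2$ there. Define

$$\mathcal K=\text{closure of }\{(\theta_0+\theta[j],H[j]):j\in\mathcal J\}\ \text{ in }L^2(U)\times\mathcal G_0 .$$

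This set is compact and convex, and its elements satisfy $\delta^m/2\le\theta\le C\delta^m$. Below, $\varepsilon>0$ is small. The constants do not depend on $\varepsilon$, on $n$, on the chosen discs, or on $(\theta,H)\in\mathcal K$.

*The discs.* In the interior of each $A_n\setminus\Gamma$ choose a finite nonempty family of disjoint closed discs $B$, with centres $z_B$. Let $\theta_B$ be the mean of $\theta$ over $B$, and put $\tilde\theta=\sum\theta_B1_B$ and $\tilde F=\sum F(z_B)1_B$. We require

$$|F-\tilde F|\le\varepsilon2^{-nm}\ \text{ on each }B\subset A_n,\qquad \|\theta-\tilde\theta\|_{L^2(A_n)}\le\varepsilon2^{-2nm}\ \text{ on }\mathcal K. \tag{6}$$

This is possible by Vitali's covering theorem. As the radii and the uncovered area tend to zero, the averaging operators converge strongly to the identity on $L^2(A_n)$, hence uniformly on compact sets.

Given $(\theta,H)\in\mathcal K$, let $B'$ be the disc concentric with $B$ of area $\varepsilon\theta_B|B|$. Put

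$$Z=\bigcup B',\qquad E=D\triangle Z,\qquad \mu=\mu_E=\mu_D+ts1_Z .$$

Then

$$0<|Z\cap A_n|\le C\varepsilon2^{-nm}. \tag{7}$$

*The local fields.* The function $\psi_B=\mathcal C(1_{B'}-\varepsilon\theta_B1_B)$ vanishes outside $B$ and equals $(1-\varepsilon\theta_B)\overline{(z-z_B)}$ in $B'$. It is Lipschitz with an absolute constant, and $\|\nabla\psi_B\|_2^2\le C|B'|$. Define

$$\chi=ts\sum_B\Big(\overline{F(z_B)}\,\psi_B+\mu_DF(z_B)\,\overline{\psi_B}\Big).$$

This function is Lipschitz, vanishes outside $U$, and satisfies $\|\nabla\chi\|_2\le C\varepsilon^{1/2}$. Since $\mu_D$ is constant on each $B$ and $ts\mu_D=-\mu_D^2$,

$$\mathcal B\chi=\beta(1_Z-\varepsilon\tilde\theta)\,\overline{\tilde F},\qquad \partial\chi=-\mu_D^2(1-\varepsilon\tilde\theta)\tilde F\ \text{ on }Z .$$

In $\mathcal B_\mu(f+\chi)=\mathcal B\chi-ts1_Z\overline{(F+\partial\chi)}$ the terms of order one therefore cancel, leaving

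$$\mathcal B_\mu(f+\chi)=-\varepsilon(\beta\theta\bar F+e),$$

$$e=\beta\big(\tilde\theta\,\overline{\tilde F}-\theta\bar F\big)+ts1_Z\Big(\varepsilon^{-1}\overline{(F-\tilde F)}+\mu_D^2\tilde\theta\,\overline{\tilde F}\Big).$$

By (6) and (7),

$$\|e\|_{L^2(A_n)}\le C\varepsilon^{1/2}2^{-3nm/2}. \tag{8}$$

Now put

$$\xi=\mathcal B_\mu^{-1}\big(\beta\theta\bar F+1_D\bar H+e\big),\qquad h=f+\chi+\varepsilon\xi,\qquad \hat\jmath=e+ts1_Z\overline{\partial\xi}.$$

Then

$$\mathcal B_\mu h=\varepsilon1_D\bar H\ \text{ in }\Omega,\qquad \xi=\mathcal B^{-1}\big(\beta\theta\bar F+1_D\bar H+\hat\jmath\,\big). \tag{9}$$

We shall choose $(\theta,H)$ so that $\xi=0$ outside $U$ and $H=0$.

*The fixed point.* Let $\Pi$ multiply a function, on each $A_n$, by the largest number in $[0,1]$ that makes its $L^p(A_n)$ norm at most $\eta_n$. This map is continuous from $L^p$ to $(\mathcal J,\|\cdot\|_*)$.

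When $(\theta,H)$ converges in $\mathcal K$, the functions $\mu$ and $e$ converge boundedly almost everywhere. The Neumann series in (2) then shows that $\hat\jmath$ converges in $L^2$. Hence

$$(\theta,H)\longmapsto\big(\theta_0+\theta[\Pi\hat\jmath\,],\,H[\Pi\hat\jmath\,]\big)$$

is a continuous map of $\mathcal K$ into itself. Take a fixed point, which exists by Schauder's theorem.

*The truncation is inactive.* Put $j=\Pi\hat\jmath$ and $d=\|\hat\jmath-j\|_p$. By Lemmas 2.4 and 2.5, the source $\omega=\beta\theta\bar F+1_D\bar H+j$ is silent. Lemma 2.3 shows that $\xi_0=\mathcal B^{-1}\omega$ vanishes outside $U$, and together with (9) it gives

$$\|\delta^{-m}\xi_0\|_{L^2(U)}\le C,\qquad\|\xi-\xi_0\|_{L^2(U)}\le Cd .$$

For compactly supported $w\in H^1$ we have $(1-|t|)\|\partial w\|_2\le\|\mathcal B_\mu w\|_2$. Apply this to $\xi$ times a real cutoff that equals $1$ on $A_n$, is supported in $A_n$ and its neighbours, and has gradient at most $C2^n$. The result is

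$$\|\partial\xi\|_{L^2(A_n)}\le C2^n\big(2^{-nm}+d\big).$$

Hölder's inequality on $Z\cap A_n$, with (7), (8) and (4), now gives

$$\|\hat\jmath\,\|_{L^p(A_n)}\le C\varepsilon^\gamma\,2^{-n(2M+1)}\big(2^{-nm}+d\big).$$

Once $C\varepsilon^\gamma\le\eta$, the term without $d$ is at most $\eta_n$. Therefore

$$d\le\sum_n\big(\|\hat\jmath\,\|_{L^p(A_n)}-\eta_n\big)_+\le C\varepsilon^\gamma d .$$

For small $\varepsilon$ this forces $d=0$. Thus $\xi=\xi_0$, and $h=f$ outside $U$.

*Reciprocity removes $H$.* Write $H=cF$ with $c$ real and antisymmetric. Then

$$\operatorname{Re}\int\mathcal B_\mu h\cdot c\,\partial h=\operatorname{Re}\sum_{i,k}c_{ik}\int\bar\partial h_i\,\partial h_k .$$

The right side is a sum of integrals of Jacobians. It is unchanged when $h$ is replaced by $f$, and for $f$ it equals $\int\mu_D\rho_H=0$. By (9), $\operatorname{Re}\int_D\bar H\cdot c\,\partial h=0$. Since $|c|\le C\|H\|_{L^2(D)}$ and $\|\partial h-F\|_2\le C\varepsilon^{1/2}$, we obtain

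$$\|H\|_{L^2(D)}^2\le C\varepsilon^{1/2}\|H\|_{L^2(D)}^2 .$$

So $H=0$ for small $\varepsilon$. The functions $\operatorname{Re}h_i$ then solve the conductivity equation for $\sigma_E$ and coincide with $\varphi_i$ outside $U$. Returning to the original coordinates, we have proved the following.

**Theorem 2.1.** *Let $D$ be an inclusion in a bounded simply connected Lipschitz domain $\Omega\subset\mathbb C$, and let $q_1,\dots,q_N$ be linearly independent currents. There is a Jordan domain $\Omega'$ with $\bar D\subset\Omega'\Subset\Omega$ for which at least one of the following holds.*

1. *There is a multiplier in $\Omega'$.*
2. *There are sets $Z\subset\Omega'$ of arbitrarily small positive area such that, for each $q_i$, the potentials of $D$ and $D\triangle Z$ agree in $\Omega\setminus\Omega'$. Each $Z$ is a countable union of analytic Jordan domains whose closures are disjoint, avoid $\Gamma$, and accumulate only on $\partial\Omega'$.*

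*In particular, currents that determine $D$ admit a multiplier.*

In the second case $\sigma_D$ is not even isolated in $L^1$ among the two-valued conductivities that fit the data exactly.

## 3. Three Different Inclusions

We first show that the inequalities in (1) imply equations on the interface. Given a multiplier, put

$$T=\tfrac12\sum_i(\nabla\varphi_i\otimes\nabla\lambda_i+\nabla\lambda_i\otimes\nabla\varphi_i),\qquad Q=\sum_i\partial\varphi_i\,\partial\lambda_i .$$

**Lemma 3.1.** *For every multiplier, $Q=0$ in $D$ and $T=0$ on $\Gamma$.*

*Proof.* Let $\tau$ be the unit tangent and $\nu=i\tau$, and take traces from inside $D$. The two traces of $-v$ on $\Gamma$ are $T_{\tau\tau}+T_{\nu\nu}$ and $T_{\tau\tau}+\kappa^2T_{\nu\nu}$. One of them is nonnegative on all of $\Gamma$ and the other is nonpositive. Since $\kappa^2\neq1$, the same is true of the pair $T_{\tau\tau}$, $T_{\nu\nu}$. Thus $T_{\tau\tau}-T_{\nu\nu}$ does not change sign, and it vanishes only where both terms do.

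The function $Q$ is holomorphic in $D$, and on $\Gamma$

$$4\tau^2Q=T_{\tau\tau}-T_{\nu\nu}-2iT_{\tau\nu}.$$

Let $\Phi$ map the unit disc conformally onto a component of $D$, so that $\tau^2=-\zeta^2\Phi'^2/|\Phi'|^2$. The holomorphic function $\zeta^2\Phi'(\zeta)^2Q(\Phi(\zeta))$ vanishes at $0$, and its real part does not change sign on the unit circle. Hence it vanishes identically, and both claims follow. ∎

**Corollary 3.1.** *No inclusion is determined by one current.*

*Proof.* For $N=1$, the identity $Q=0$ makes $\varphi_1$ or $\lambda_1$ constant, so $v\equiv0$. Hence there is no multiplier, and Theorem 2.1 applies. ∎

For general $N$, the symmetrization of $\sum\varphi_i\otimes\lambda_i$ is a nonzero symmetric tensor over the space of real solutions in $\Omega'$ modulo constants. Diagonalize it as $\sum_{k=1}^r\epsilon_ku_k\otimes u_k$, with $r\ge1$, $\epsilon_k=\pm1$ and linearly independent $u_k$. Equip $\mathbb C^r$ with the nondegenerate bilinear form $\langle a,b\rangle=\sum\epsilon_ka_kb_k$.

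Let $X$ and $Y$ be the restrictions of $\partial u=(\partial u_k)$ to $D$ and to $\Omega'\setminus\bar D$. Both are holomorphic, and the transmission conditions read

$$\tau Y=\operatorname{Re}(\tau X)+i\kappa\operatorname{Im}(\tau X),\quad\text{equivalently}\quad \tau Y=(1-t)\tau X+t\,\overline{\tau Y}. \tag{10}$$

By Lemma 3.1, the form vanishes on the span of $\operatorname{Re}(\tau X)$ and $\operatorname{Im}(\tau X)$. Therefore

$$\langle\bar X,Y\rangle=\langle X,Y\rangle=0\quad\text{on }\Gamma. \tag{11}$$

### 3.1. Non-Analytic Interfaces

Suppose that a multiplier exists, and let $I\subset\Gamma$ be an open arc. By Lemma 2.1 the Wronskian of $Y$ is not identically zero, so it vanishes on no arc of $\Gamma$. Neither does $X$. At a point where both are nonzero, $Y,Y',\dots,Y^{(r-1)}$ form a basis, and $\bar X$ is not orthogonal to all of them. In view of (11), there are $l\ge0$ and $z_0\in I$ with

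$$\langle\bar X,Y^{(l)}\rangle=0\ \text{ on }I,\qquad \langle\bar X,Y^{(l+1)}\rangle(z_0)\ne0 .$$

Extend $X$ and $Y^{(l)}$ smoothly across $\Gamma$, and put $K(z,w)=\langle\overline{X(z)},Y^{(l)}(w)\rangle$. At $(z_0,z_0)$ we have $\partial_wK\ne0$ and $\bar\partial_wK=\partial_zK=0$. The implicit function theorem solves $K=0$ locally as $w=R(z)$, and $R$ is the identity on $\Gamma$.

The differential of $R$ at $z_0$ is antilinear and fixes the tangent, so it is the reflection in the tangent. Thus $R$ exchanges the two sides of $\Gamma$ near $z_0$. For $z$ inside and $w$ outside, $K$ is antiholomorphic in $z$ and holomorphic in $w$. Hence $R$ is antiholomorphic on the inner side.

Let $\Phi$ map the upper half plane conformally onto the relevant component of $D$, with $\Phi(0)=z_0$. By Morera's theorem, $R(\Phi(\bar\zeta))$ continues $\Phi$ holomorphically and injectively across the real axis near $0$. So $\Gamma$ is analytic near $z_0$. With Theorem 2.1 we obtain:

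**Theorem 3.1.** *If finitely many currents determine an inclusion, then its boundary is real analytic on a dense open subset. In particular, an inclusion whose boundary contains a nowhere analytic arc is determined by no finite family of currents.*

### 3.2. Two Discs

Suppose that two components $D_1,D_2$ of $D$ are discs and that a multiplier exists. We shall continue $u$ to the whole Riemann sphere. Let $R_1,R_2$ be the inversions in the circles $\Gamma_l=\partial D_l$, and put

$$V=\hat{\mathbb C}\setminus(\bar D_1\cup\bar D_2),\qquad V_0=\Omega'\setminus\bar D\subset V .$$

The images of $V$ under the reduced words in $R_1,R_2$ form a chain of disjoint annuli, concentric after a Möbius transformation. A word beginning with $R_l$ maps $V$ into $D_l$. Let $V_\infty$ be the union of all images of $V_0\cup\Gamma_1\cup\Gamma_2$. Since $V_0$ is connected and contains a collar of each circle, $V_\infty$ is open and $V_\infty\cap D_1$ is connected.

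For a word $W$, let $W^\#$ denote pullback of 1-forms, followed by complex conjugation if the length $|W|$ is odd. This operation preserves holomorphic forms. Put $\alpha=Y\,dz$ on $V_0$ and $\alpha_l=X\,dz$ on $D_l$. By (10) and Morera's theorem, the formula

$$\alpha=(1-t)\alpha_l+tR_l^\#\alpha\quad\text{in }V_\infty\cap D_l \tag{12}$$

continues $\alpha$ across $\Gamma_l$. By induction on the word length, it continues $\alpha$ to all of $V_\infty$.

For a reduced word $W=R_lW'$, (12) gives $W^\#\alpha=(1-t)W^\#\alpha_l+tW'^\#\alpha$ on $V_0$. The first term on the right is holomorphic on all of $V$. Hence

$$W^\#\alpha=t^{|W|}\alpha+(\text{a form holomorphic on }V)\quad\text{on }V_0. \tag{13}$$

The quadratic differential $\langle\alpha_1,\alpha\rangle$ vanishes on $\Gamma_1$ by (11), and hence throughout $V_\infty\cap D_1$. Pull it back by the word $W_n=R_1R_2R_1\cdots$ of length $n\ge1$, and put $\omega_n=W_n^\#\alpha_1$, which is holomorphic on $V$. Since $t\ne0$, (13) yields

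$$\langle\omega_n,\alpha\rangle=Q_n\ \text{ on }V_0,\qquad\text{with }Q_n\text{ holomorphic on }V. \tag{14}$$

We claim that the vectors $\omega_n(z)$, written in a local coordinate, span $\mathbb C^r$ at every $z\in V$. They are nonzero scalar multiples of $X(W_nz)$ for even $n$, and of $\overline{X(W_nz)}$ for odd $n$. The points $W_nz$, $n\ge2$, are distinct and lie in the compact set $R_1(\bar D_2)\subset D_1$. If $c\in\mathbb C^r$ satisfies $c\cdot\omega_n(z)=0$ for all $n$, the identity theorem gives $c\cdot X=c\cdot\bar X=0$ in $D_1$. Then $c\cdot u$ is constant, so $c=0$. This proves the claim.

Cramer's rule, applied to $r$ independent equations in (14), extends $\alpha$ from $V_0$ to a meromorphic form on $V$. All the equations (14) persist, so by the claim the extension has no poles. Since $2\operatorname{Re}\alpha=du$ near $\Gamma_1$, its real period vanishes. Thus $u|_{V_0}$ extends harmonically to $V$, including the point at infinity.

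Together with $u|_{D_1\cup D_2}$, this gives a finite energy solution of $\operatorname{div}(\sigma_{D_1\cup D_2}\nabla u)=0$ on the sphere. Testing the equation with $u$ shows that $u$ is constant, a contradiction. So there is no multiplier, and Theorem 2.1 gives:

**Theorem 3.2.** *An inclusion that has two discs among its components is determined by no finite family of currents. This holds for all radii and positions and for every $\kappa\in(0,\infty)\setminus\{1\}$.*

### 3.3. One Disc

After a similarity, let $D=\{|z|<1\}\Subset\Omega$. We now allow any measurable competitor $\sigma$ with values between $1$ and $\kappa$. Extend it by $1$ outside $\Omega$, and put $\mu=(1-\sigma)/(1+\sigma)$.

For a polynomial $P$ with $P(0)=0$, let $f_P=P+\mathcal B_\mu^{-1}(\mu\overline{P'})$. This is the unique solution of $\mathcal B_\mu f=0$ in the plane with $f=P+O(1/z)$. For the disc it equals $P+t\bar P$ inside and $P(z)+t\,\overline{P(1/\bar z)}$ outside. We take $P_0=z+z^2/2$ and the currents

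$$q_1=\partial_n\operatorname{Re}\big(P_0(z)+tP_0(1/z)\big),\qquad q_2=\partial_n\operatorname{Im}\big(P_0(z)-tP_0(1/z)\big). \tag{15}$$

Suppose that $\sigma$ and $\sigma_D$ have the same boundary potentials for these currents. Gluing along $\partial\Omega$ shows that $f_{P_0}$ and $f_{iP_0}$ agree near infinity with the corresponding functions for the disc. This property is preserved when $(f,\mu,t)$ is replaced by $(if,-\mu,-t)$, so we may assume $0\le\mu\le t$.

By real linearity, $f_{\zeta P}=\zeta a_P+\overline{\zeta b_P}$ for $\zeta\in\mathbb C$, with continuous functions $a_P,b_P$. Put $x_P=\partial a_P$ and $y_P=\bar\partial b_P$. The equation becomes

$$a_P=P+\mathcal C(\mu y_P),\qquad \overline{b_P}=\mathcal C(\mu\,\overline{x_P}),$$

so that $x_P=P'+\mathcal S(\mu y_P)$ and $y_P=\mathcal S^*(\mu x_P)$. The operator $A=\mu^{1/2}\mathcal S\mu^{1/2}$ has norm at most $t$, and

$$\mathcal M(P,\tilde P):=\int_{\mathbb C}\mu\,x_P\overline{\tilde P'}=\big((I-AA^*)^{-1}\mu^{1/2}P',\ \mu^{1/2}\tilde P'\big)_{L^2}$$

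is a Hermitian form. Completing the square gives

$$\mathcal M(P,P)=\max_{y\in L^2_{loc}}\int_{\mathbb C}\mu\big(|P'+\mathcal S(\mu y)|^2-|y|^2\big), \tag{16}$$

with the maximum attained at $y=y_P$.

The numbers $\mathcal M(P_0,\tilde P)$ are determined by the expansion of $b_{P_0}$ at infinity. They therefore equal their values for the disc, where $x_P=P'$. Taking $\tilde P=z^2/2-z$ and real parts, we find

$$\mathcal M(z^2/2,z^2/2)-\mathcal M(z,z)=-\pi t/2 . \tag{17}$$

From now on $a,b,x,y$ refer to $P=z$. The function $(a^2-z^2)/2$ is bounded, and its $\bar\partial$ derivative is $\mu ay$. Hence $z+\mathcal S(\mu ay)=ax$. Using $ay$ as a trial function in (16) for $P=z^2/2$, we obtain from (17)

$$\int_{\mathbb C}(|a|^2-1)\,\Theta\le-\pi t/2,\qquad\Theta:=\mu(|x|^2-|y|^2). \tag{18}$$

We need two published facts.

- A function $g\in H^1_{loc}(\mathbb C)$ with $|\bar\partial g|\le t|\partial g|$, holomorphic near infinity and equal there to $\zeta z+O(1/z)$ with $\zeta\ne0$, is a quasiconformal homeomorphism of the plane [5, Chapter 5].
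- An injective, sense preserving planar map whose components solve $\operatorname{div}(\sigma\nabla u)=0$, with $\sigma$ measurable and between two positive constants, has positive Jacobian almost everywhere [3].

The map $a+b=z+O(1/|z|)$ is injective. Indeed, suppose it takes the same value at two points. Choose $\zeta\ne0$ so that $\operatorname{Im}(\zeta(a-b))$ also agrees at these points. Then so does the homeomorphism

$$f_{\zeta z}=\operatorname{Re}\big(\zeta(a+b)\big)+i\operatorname{Im}\big(\zeta(a-b)\big),$$

which is impossible. The same formula shows that the components of $a+b$ solve the conductivity equation, and the behaviour at infinity makes $a+b$ sense preserving. Its Jacobian is $(1+\mu)^2(|x|^2-|y|^2)$, so $|y|<|x|$ almost everywhere.

It follows that $\Theta\ge0$ and that $a$ is a quasiconformal homeomorphism. Its Jacobian $J=|x|^2-\mu^2|y|^2$ satisfies

$$tJ-\Theta=(t-\mu)|x|^2+\mu(1-t\mu)|y|^2\ge0,\qquad\int_{|a|<1}(|a|^2-1)J=-\pi/2 .$$

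Thus (18) can be written

$$\int_{|a|>1}(|a|^2-1)\,\Theta+\int_{|a|<1}(1-|a|^2)(tJ-\Theta)\le0 .$$

Both integrands are nonnegative, so both vanish. Hence $\mu=0$ where $|a|>1$, while $\mu=t$ and $y=0$ where $|a|<1$. The set $\{|a|=1\}$ is null. Therefore $\bar\partial a=\mu y=0$, so $a=z$ and $\mu=t1_D$. We have proved:

**Theorem 3.3.** *A disc $D\Subset\Omega$ is determined by two currents, given by (15) when $D$ is the unit disc, among all measurable conductivities with values between $1$ and $\kappa$.*

Together with Corollary 3.1 and Theorem 3.2, this settles the question for unions of discs.

**Corollary 3.2.** *Let $D$ be a nonempty finite union of discs whose closures are disjoint and lie in a bounded simply connected Lipschitz domain in the plane. Then finitely many currents determine $D$ among all measurable sets if and only if $D$ is a single disc. In that case the least number of currents is two.*
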